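# Voting rules as error-correcting codes: beating $2t$ under the footrule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ rankings of $m$ alternatives are at average distance at most $t$ from an unknown true ranking. Procaccia, Shah, and Zick showed that the truth can be recovered to within distance $2t$, and their main theorem states that this is optimal for four standard metrics. We show that the theorem is false for one of them, Spearman's footrule, and we determine how far the bound can be improved for $t\le m^2/4$. Up to an additive constant, the optimal guarantee is $2t-\Theta(t^2/m^2)$ for even $n$, and $2t-\Theta(t^2/m^2+t/n)$ for odd $n$. For odd $n$ and $t\le m^2/(8n)$, it is exactly $2\lfloor nt/(n+1)\rfloor$. For two votes we also find the sharp second-order term. All of our upper bounds are achieved in polynomial time.

*Keywords:* Social choice, Ground truth, Adversarial noise, Spearman's footrule

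## 1. Introduction

When voters assess a matter of fact, a voting rule can be judged by how close it comes to the correct answer. The classical theory, which goes back to Condorcet, treats votes as random perturbations of a true ranking [10]. Procaccia, Shah, and Zick [9] dispensed with the randomness. They assume only that the average distance between the $n$ votes and the truth is at most $t$, and they ask for the smallest distance $k_n(t)$ from the truth that a deterministic rule can guarantee.

The triangle inequality gives $k_n(t)\le 2t$ for every metric. The main theorem of [9] (Theorem 5 there) asserts a matching lower bound for the Kendall tau, footrule, Cayley, and maximum displacement distances. For the footrule, it states that $k_n(t)=2\lfloor t\rfloor$ for all even $n$ and all $t$ up to a constant multiple of $m^2$, where $m$ is the number of alternatives. A similar statement is made for large odd $n$.

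The footrule part of the proof counts certain terms twice, and we show that the statement itself fails. This reopens the basic question for that metric:

> *How far below $2t$ can a voting rule bring its worst-case footrule error?*

**Our approach.** The footrule adds up, over all $x$, the disagreement between two rankings about which alternatives form the top $x$. An error of $2t$ requires the truth to oppose the output on every disputed alternative, for all $x$ at once. But the top sets of a ranking are nested, and a rule can exploit this. Given two votes, we sort the alternatives by the *worse* of their two positions. A ranking far from this output must then be unusually far from the votes. An inequality among four rankings extends the argument to any number of votes.

For the lower bounds, we exchange two short blocks of alternatives across a long stretch that never moves. The adversary can redistribute the alternatives between these blocks at little cost, which is enough to defeat every output.

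**Our results.** Let $t\le m^2/4$; for larger $t$, the bound $2t$ exceeds every footrule distance.

- For even $n$, the formula $k_n(t)=2\lfloor t\rfloor$ holds when $t<m$ and fails at every integer $t\ge m$. Up to an additive constant, the gap $2t-k_n(t)$ is $\Theta(t^2/m^2)$.
- For odd $n$, the gap is $\Theta(t^2/m^2+t/n)$, up to an additive constant. When $t\le m^2/(8n)$, we obtain the exact value $k_n(t)=2\lfloor nt/(n+1)\rfloor$. It is attained by sorting the alternatives by median position.
- For two votes, we determine $k_2(t)$ to within $O(1+t/m)$. In particular, $k_2(t)=2t-(1/2+o(1))\,t^2/m^2$ when $t/m\to\infty$ and $t/m^2\to0$.

Thus the exact linear formula that persists up to $t=\Theta(m^2)$, for fixed $n$, belongs to the odd case, where [9] had the weaker result.

**Related work.** The closest work is [9]. Its general bounds are unaffected by our results, and for the footrule they place $k_n(t)$ between $2\lfloor t/2\rfloor$ and $2\lfloor t\rfloor$. That paper also observes that a *minisum* ranking, which minimizes the total distance to the votes, achieves $2t$. Under the footrule, such a ranking can be found by solving an assignment problem, as shown by Dwork et al. [6]. We use their reduction as a subroutine. Benadè et al. [1] study the same noise model, but average the error over the possible ground truths.

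Sorting by median position is a known method. Fagin et al. [7,8] show that it approximates the minisum objective, and Carmel et al. [3] apply it to triples of votes, analyzing it through the slack in the triangle inequality. These works aim to approximate the minisum objective, whereas we seek the sharp distance to every possible ground truth. Sorting by worst position is the principle behind fallback bargaining [2]. Finally, proving an $\ell_1$ inequality one cut at a time, as in Lemma 2, is a standard technique [4].

## 2. Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. A ranking is a bijection $\sigma:A\to\{1,\dots,m\}$, where position $1$ is the top. The footrule distance is $d(\sigma,\tau)=\sum_a|\sigma(a)-\tau(a)|$, and its maximum value is $\lfloor m^2/2\rfloor$ [5].

For a profile $\pi=(\sigma_1,\dots,\sigma_n)$, let $d(\pi,\tau)=\frac1n\sum_i d(\sigma_i,\tau)$. The possible ground truths form the set $\mathcal B_t(\pi)=\{\tau: d(\pi,\tau)\le t\}$. Following [9], we study

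$$k_n(t)=\max_{\pi}\ \min_{\rho}\ \max_{\tau\in\mathcal B_t(\pi)} d(\rho,\tau),$$

where $\pi$ ranges over profiles of $n$ votes with $\mathcal B_t(\pi)\neq\emptyset$, and $\rho$ ranges over all rankings.

Write $r_+=\max(r,0)$ and $T_x(\sigma)=\{a:\sigma(a)\le x\}$. Since $T_x(\sigma)$ and $T_x(\tau)$ have equal size, so do their two set differences. Hence

$$d(\sigma,\tau)=\sum_{x=1}^{m-1}|T_x(\sigma)\,\triangle\, T_x(\tau)|=2\sum_{x=1}^{m-1}|T_x(\sigma)\setminus T_x(\tau)|=2\sum_a(\tau(a)-\sigma(a))_+ .\tag{1}$$

In particular, all distances are even.

Given rankings $\alpha$ and $\beta$, put $u(a)=\min(\alpha(a),\beta(a))$ and $v(a)=\max(\alpha(a),\beta(a))$. Considering each alternative separately gives, for every $\tau$,

$$d(\alpha,\tau)+d(\beta,\tau)=d(\alpha,\beta)+2\sum_a\Big[(u(a)-\tau(a))_+ +(\tau(a)-v(a))_+\Big].\tag{2}$$

Two parameters appear in our bounds. The first is $\lambda_n=n/\lceil n/2\rceil$, which equals $2$ for even $n$ and $2n/(n+1)$ for odd $n$. The second is $y_t=\frac23\big(m-\sqrt{m^2-3t}\big)$, defined for $0\le t\le m^2/4$. It satisfies

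$$t=y_t(m-y_t)+\frac{y_t^2}{4},\qquad \frac tm\le y_t\le\frac{4t}{3m}\le\frac m3,\tag{3}$$

and $y_t=(1+o(1))\,t/m$ when $t=o(m^2)$.

## 3. Worst-case optimal rules under the footrule

We begin by locating the difficulty in [9]. The construction there uses two votes that reverse each other on consecutive blocks of alternatives. Within a block, the alternatives form mirror-image pairs, and each pair can be swapped independently. In the last display of the footrule argument, a term $M_{i,j}(\rho)$ that already accounts for both members of a pair is summed over both members. Counting each pair once gives only half of the claimed bound. The arguments for the other three metrics do not use this step.

**Example 1.** Let $t=4$, and let $\pi$ consist of the votes $abcd$ and $dcba$, written from top to bottom. By Equation (2),

$$\mathcal B_4(\pi)=\{abcd,\ acbd,\ dbca,\ dcba\}.$$

The argument in [9] concludes that every ranking is at distance at least $8$ from one of these four. However, the distances from $bcad$ are $4$, $4$, $6$, and $6$.

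The example shows only that one construction fails. We next show that, for $t\ge m$, no profile forces an error of $2t$.

### 3.1. Upper bounds

Let $\mathrm{Med}(\pi)$ sort the alternatives by the $\lceil n/2\rceil$-th smallest of their $n$ positions. Here and below, sorting is in increasing order and ties are broken arbitrarily.

**Theorem 1.** *For every profile $\pi$ of $n$ votes and every ranking $\tau$, we have $d(\mathrm{Med}(\pi),\tau)\le\lambda_n\, d(\pi,\tau)$. Consequently, $k_n(t)\le2\lfloor\lambda_nt/2\rfloor$.*

**Proof.** Let $\rho=\mathrm{Med}(\pi)$ and $r=\lceil n/2\rceil$. Fix $x$, and let $M$ be the set of alternatives that at least $r$ votes place in the top $x$. This set is a prefix of $\rho$, so either $T_x(\rho)\subseteq M$ or $M\subseteq T_x(\rho)$.

In the first case, each member of $T_x(\rho)\setminus T_x(\tau)$ belongs to $T_x(\sigma_i)\setminus T_x(\tau)$ for at least $r$ values of $i$. In the second case, each member of $T_x(\tau)\setminus T_x(\rho)$ lies outside $M$. It therefore belongs to $T_x(\tau)\setminus T_x(\sigma_i)$ for at least $n-r+1\ge r$ values of $i$. In both cases,

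$$r\,|T_x(\rho)\,\triangle\, T_x(\tau)|\le\sum_i|T_x(\sigma_i)\,\triangle\, T_x(\tau)|.$$

Summing over $x$ proves the first claim. The second follows because distances are even. □

For even $n$, Theorem 1 gives only $2t$, and we need another rule. Let $\mathrm{Worst}(\alpha,\beta)$ sort the alternatives by $v(a)=\max(\alpha(a),\beta(a))$. The ranking $bcad$ in Example 1 is obtained in this way.

**Lemma 1.** *Let $\alpha,\beta,\tau$ be rankings, let $\rho=\mathrm{Worst}(\alpha,\beta)$, and let $y\in[0,2m/5]$. If $d(\rho,\tau)\ge2y(m-y)$, then*

$$d(\alpha,\tau)+d(\beta,\tau)\ \ge\ d(\rho,\tau)+\frac{y^2-1}{2}.$$

**Proof.** For $1\le x\le m$, let

$$C_x=\{a:u(a)\le x<v(a)\}=T_x(\alpha)\,\triangle\, T_x(\beta).$$

The set $\{a:v(a)\le x\}=T_x(\alpha)\cap T_x(\beta)$ is a prefix of $\rho$ of size $x-|C_x|/2$. Define the *slack* of $a$ as $w(a)=v(a)-\rho(a)$. Taking $x=v(a)$, we get

$$w(a)=\tfrac12|C_{v(a)}|+\big|\{b: v(b)=v(a),\ \rho(b)>\rho(a)\}\big|\ \ge\ 0.\tag{4}$$

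*Step 1: any $g$ members of a single set $C_x$ have total slack at least $\lfloor g^2/4\rfloor$.* Suppose that $a\in C_x$ is followed in $\rho$ by $i$ other members of $C_x$. Each such member $b$ satisfies $u(b)\le x<v(a)\le v(b)$. Thus either $b\in C_{v(a)}$ or $v(b)=v(a)$. Equation (4) and integrality give $w(a)\ge\lceil i/2\rceil$. Distinct members of $C_x$ have distinct values of $i$, and $\sum_{i=0}^{g-1}\lceil i/2\rceil=\lfloor g^2/4\rfloor$.

*Step 2: a bound in terms of slack.* Put

$$J=\tfrac12\big[d(\alpha,\tau)+d(\beta,\tau)-d(\rho,\tau)\big],\qquad E=\sum_a(u(a)-\tau(a))_+ .$$

Our goal is $J\ge(y^2-1)/4$. Since $\sum_a(u(a)+v(a))=2\sum_a\rho(a)$, we have $d(\alpha,\beta)=\sum_a(v(a)-u(a))=2\sum_aw(a)$. Equations (1) and (2) now give

$$J=E+\sum_a\Big[w(a)+(\tau(a)-v(a))_+-(\tau(a)-\rho(a))_+\Big].$$

Each bracket is nonnegative because $v(a)=\rho(a)+w(a)$ and $w(a)\ge0$. When $\tau(a)<\rho(a)$, the bracket equals $w(a)$. Hence

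$$J\ge E+\sum_{a:\ \tau(a)<\rho(a)}w(a).\tag{5}$$

*Step 3: choosing $x$.* Let $G_x=C_x\cap(T_x(\tau)\setminus T_x(\rho))$ and $g=\max_x|G_x|$. Every $a\in G_x$ has $\tau(a)<\rho(a)$. Applying Step 1 to a largest $G_x$ and using (5), we obtain

$$J\ge E+\frac{g^2-1}{4}.\tag{6}$$

If $g\ge y$, we are done, so assume $g<y$. As $|G_x|\le\min(g,x,m-x)$ and $g\le m/2$,

$$\sum_x|G_x|\le\sum_{i=1}^g(m+1-2i)=g(m-g).$$

A member $a$ of $T_x(\tau)\setminus T_x(\rho)$ has $x<\rho(a)\le v(a)$. If it is not in $G_x$, it must therefore satisfy $\tau(a)\le x<u(a)$. Exactly $E$ pairs $(a,x)$ satisfy this last condition. By (1), it follows that $d(\rho,\tau)/2\le g(m-g)+E$. Thus

$$E\ge y(m-y)-g(m-g)=(y-g)(m-y-g)\ge\frac{y^2-g^2}{4},$$

where the last step uses $y+g\le4m/5$. Substituting into (6) completes the proof. □

For two votes, the lemma applies directly.

**Theorem 2.** *Let $0\le t\le m^2/4$. If two votes $\alpha,\beta$ have average distance at most $t$ from $\sigma^*$, then*

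$$d(\mathrm{Worst}(\alpha,\beta),\sigma^*)\le2t-\frac{y_t^2-1}{2}.$$

**Proof.** By (3), $2y_t(m-y_t)=2t-y_t^2/2$. If the distance is below this value, there is nothing to prove. Otherwise, apply Lemma 1 with $y=y_t$ and $\tau=\sigma^*$. □

For a general profile, we look for two rankings that can stand in for all the votes. The next lemma will show that either such a pair works or a good output has already been found.

**Lemma 2.** *Fix a profile $\pi$, write $c(\gamma)=d(\pi,\gamma)$, and let $\alpha$ minimize $c$. For all rankings $\beta,\tau,\tau'$,*

$$d(\alpha,\tau)+d(\beta,\tau)+3d(\alpha,\beta)+2d(\tau,\tau')\le4\big[c(\beta)+c(\tau)+c(\tau')\big].$$

**Proof.** Let $V=\frac1n\sum_ic(\sigma_i)$. Since $c(\alpha)\le V$, it suffices to prove

$$d(\alpha,\tau)+d(\beta,\tau)+3d(\alpha,\beta)+2d(\tau,\tau')\le4\big[c(\alpha)+c(\beta)+c(\tau)+c(\tau')-V\big].\tag{7}$$

Encode a ranking $\gamma$ by one bit for each pair $(a,x)$, equal to $1$ when $a\in T_x(\gamma)$. By (1), the footrule is the Hamming distance between encodings. We may therefore check (7) one coordinate at a time.

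Fix a coordinate. Let $p$ be the fraction of votes whose bit is $1$, and let $j$ be the number of ones among the bits of $\alpha,\beta,\tau,\tau'$. Complementing all bits if necessary, assume $j\le2$. The coordinate contributes

$$4\big[j(1-p)+(4-j)p-2p(1-p)\big]$$

to the right side of (7). There are three cases.

- If $j=0$, the right side is $8p+8p^2\ge0$, and the left side is $0$.
- If $j=1$, the right side is $4+8p^2\ge4$. The left side is $2$ if the one belongs to $\tau'$, and $4$ otherwise.
- If $j=2$, the right side is $8-8p(1-p)\ge6$. The left side is $2$ if $\alpha$ and $\beta$ agree, and $6$ otherwise. □

We can now prove our main upper bound.

**Theorem 3.** *Let $m\le t\le m^2/4$. Given $t$ and any number of votes at average distance at most $t$ from an unknown ranking $\sigma^*$, one can compute in polynomial time a ranking whose distance from $\sigma^*$ is strictly less than*

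$$2t-\frac1{12}\left(\frac{t^2}{m^2}-1\right).$$

**Proof.** Again write $c(\gamma)=d(\pi,\gamma)$. For a ranking $\gamma$ and $\kappa\ge0$, define

$$R_\kappa(\gamma)=\kappa t+\max_{\sigma}\big[d(\gamma,\sigma)-\kappa\, c(\sigma)\big],$$

where the maximum is over all rankings. Since $c(\sigma^*)\le t$, we have $d(\gamma,\sigma^*)\le R_\kappa(\gamma)$.

The expression being maximized is a sum of terms that each depend on the position of one alternative. Maximizing it is therefore an assignment problem, as is minimizing $c$. So the following algorithm runs in polynomial time.

> **Algorithm 1.**
> 1. Let $\alpha$ minimize $c$.
> 2. Let $\beta$ attain the maximum in $R_{4/3}(\alpha)$.
> 3. Let $\rho=\mathrm{Worst}(\alpha,\beta)$.
> 4. Let $\tau$ attain the maximum in $R_4(\rho)$.
> 5. Return $\alpha$, $\rho$, or $\tau$, according to which of $R_{4/3}(\alpha)$, $R_4(\rho)$, and $R_2(\tau)$ is smallest.

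Put $\theta=t/m$ and $\Delta=(\theta^2-1)/12$. Suppose, for a contradiction, that all three values in the last step are at least $2t-\Delta$. Let $\tau'$ attain the maximum in $R_2(\tau)$. By Lemma 2,

$$\begin{aligned}
12t-6\Delta&\le3R_{4/3}(\alpha)+R_4(\rho)+2R_2(\tau)\\
&=12t+3d(\alpha,\beta)+d(\rho,\tau)+2d(\tau,\tau')-4\big[c(\beta)+c(\tau)+c(\tau')\big]\\
&\le12t+d(\rho,\tau)-d(\alpha,\tau)-d(\beta,\tau).
\end{aligned}$$

That is,

$$d(\alpha,\tau)+d(\beta,\tau)\le d(\rho,\tau)+\frac{\theta^2-1}{2}.\tag{8}$$

Next, we show that $d(\rho,\tau)$ is large. The triangle inequality gives $d(\alpha,\beta)\le c(\alpha)+c(\beta)$. Together with $c(\beta)\ge c(\alpha)$, this yields

$$2t-\Delta\le R_{4/3}(\alpha)\le\tfrac43t+c(\alpha)-\tfrac13c(\beta)\le\tfrac43t+\tfrac23c(\alpha).$$

Hence $c(\tau)\ge c(\alpha)\ge t-\frac32\Delta$, and

$$d(\rho,\tau)=R_4(\rho)-4t+4c(\tau)\ge2t-7\Delta>2t-2\theta^2=2\theta(m-\theta).$$

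The inequality is strict and $\theta\le m/4<2m/5$, so Lemma 1 applies with some $y>\theta$. Its conclusion contradicts (8). □

### 3.2. Lower bounds

We now show that the improvements above have the right order of magnitude.

**Theorem 4.** *Let $n\ge1$ and $0\le t\le m^2/4$.*

1. *We have $k_n(t)\ge\lambda_nt-\frac12y_t^2-2y_t-4$.*
2. *If $t<m$, or if $n$ is odd and $t\le m^2/(8n)$, then $k_n(t)\ge2\lfloor\lambda_nt/2\rfloor$.*

Both parts use the same construction. It moves $2h$ alternatives by about $s/h$ positions each, and the adversary pays only $O(h^2)$ to redistribute them.

**Lemma 3.** *Let $s$ be an integer with $1\le s\le m^2/4$, and let $h$ be the least positive integer with $h(m-h)\ge s$. Then $h\le m/2$ and $h^2\le s$. Moreover, there are rankings $\alpha,\beta$ at distance $2s$ with the following property. For every ranking $\rho$, there are a ranking $\tau$ and integers $e,z\ge0$ such that:*

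- *(a) $d(\rho,\tau)\ge2s$;*
- *(b) $d(\alpha,\tau)+d(\beta,\tau)=2s+2e$;*
- *(c) $e\le hz$ and $e\le\lfloor h^2/4\rfloor+\lfloor h/2\rfloor$, and the term $\lfloor h/2\rfloor$ can be omitted if $h$ divides $s$;*
- *(d) $d(\alpha,\tau)\le2s-2z(s/h-h)$.*

**Proof.** Since $\lfloor m/2\rfloor\lceil m/2\rceil\ge s$, we have $h\le m/2$. Minimality then gives $s\ge(h-1)(m-h+1)+1\ge h^2$.

*The rankings $\alpha$ and $\beta$.* Write $s=hq+j$ with $0\le j<h$, so that $q\ge h$. For $1\le i\le h$, let

$$v_i=\begin{cases}q+h+2-i&\text{if } i\le j,\\ q+h+1-i&\text{if } i>j.\end{cases}$$

Then $h<q+1=v_h<\dots<v_1=h+\lceil s/h\rceil\le m$, and $\sum_i(v_i-i)=s$. All gaps $v_i-v_{i+1}$ equal $1$, except for one gap of $2$ when $j>0$.

Choose any ranking $\alpha$, and let $a_i$ and $b_i$ be its alternatives in positions $i$ and $v_i$. We call these $2h$ alternatives *mobile*, and say that $a_i$ and $b_i$ have *index* $i$. Obtain $\beta$ by swapping $a_i$ with $b_i$ for every $i$. Then $d(\alpha,\beta)=2s$. Let $N_x$ be the number of indices $i$ with $i\le x<v_i$, so that $\sum_xN_x=s$.

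*The ranking $\tau$.* Given $\rho$, let $S$ consist of the $h$ mobile alternatives that come last in $\rho$, and let $S'$ consist of the other $h$. The ranking $\tau$ places $S$ in positions $1,\dots,h$, in nondecreasing order of index. It places $S'$ in positions $v_1,\dots,v_h$, again in nondecreasing order of index, starting from $v_1$. All other alternatives stay where $\alpha$ puts them.

Let $z$ be the number of alternatives $a_i$ in $S$. This is also the number of alternatives $b_i$ in $S'$.

*Proof of (a).* For each $x$, the set $T_x(\rho)$ either avoids $S$ or contains $S'$. In the first case, $T_x(\tau)\setminus T_x(\rho)$ contains the alternatives that $\tau$ places in positions $1,\dots,\min(x,h)$. In the second case, $T_x(\rho)\setminus T_x(\tau)$ contains those that $\tau$ places in positions $v_i>x$. Either count is at least $N_x$, so (a) follows from (1).

*Proof of (b) and (c).* Let $g_i$ and $g_i'$ be the indices of the alternatives that $\tau$ places in positions $i$ and $v_i$. By (2), property (b) holds with

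$$e=\sum_i(g_i-i)_++\sum_i(v_i-v_{g_i'})_+ .$$

For $0\le\ell\le h$, let $\ell+\phi_\ell$ be the number of members of $S$ with index at most $\ell$. The corresponding number for $S'$ is $\ell-\phi_\ell$. Both index sequences are sorted. Hence exactly $(-\phi_\ell)_+$ values of $i$ satisfy $i\le\ell<g_i$, and exactly $(\phi_\ell)_+$ satisfy $i\le\ell<g_i'$. Therefore

$$e=\sum_{\ell=1}^{h-1}\Big[(-\phi_\ell)_++(v_\ell-v_{\ell+1})(\phi_\ell)_+\Big]\le\sum_{\ell=1}^{h-1}(v_\ell-v_{\ell+1})\,|\phi_\ell|.\tag{9}$$

Now observe that

$$\phi_\ell=|\{i\le\ell:a_i\in S\}|-|\{i\le\ell:b_i\in S'\}|.$$

Thus $|\phi_\ell|\le z$. The gaps sum to at most $h$, so (9) gives $e\le hz$.

Furthermore, $\phi_0=\phi_h=0$, and consecutive values differ by at most $1$. Thus $|\phi_\ell|\le\min(\ell,h-\ell)$. These bounds sum to $\lfloor h^2/4\rfloor$, and the gap of size $2$, if present, adds at most $\lfloor h/2\rfloor$ in (9).

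*Proof of (d).* The sets $T_x(\alpha)$ and $T_x(\tau)$ contain the same nonmobile alternatives and the same number $K$ of mobile ones. Hence

$$|T_x(\alpha)\setminus T_x(\tau)|\le\min(K,2h-K)=N_x.$$

When $h\le x<v_h$, the left side equals $h-z=N_x-z$. There are $q+1-h\ge s/h-h$ such values of $x$, so (d) follows from (1). □

**Proof of Theorem 4.** For an integer $s$ with $1\le s\le m^2/4$, take $\alpha,\beta$ from Lemma 3. Let $\pi$ contain $\lceil n/2\rceil$ copies of $\alpha$ and $\lfloor n/2\rfloor$ copies of $\beta$. If every ranking $\tau$ supplied by the lemma satisfies $d(\pi,\tau)\le t$, then (a) gives $k_n(t)\ge2s$. This last inequality is trivial for $s\le0$, so we may assume $s\ge1$ in each choice below.

For even $n$, property (b) gives $d(\pi,\tau)=s+e$. For odd $n$, properties (b) and (d) give

$$n\,d(\pi,\tau)=(n-1)(s+e)+d(\alpha,\tau)\le(n+1)s+(n-1)e-2z(s/h-h).\tag{10}$$

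As $s\ge h^2$, in both cases

$$d(\pi,\tau)\le\frac{2s}{\lambda_n}+e.\tag{11}$$

*Part 1.* Let $H=\lceil y_t\rceil$, which is at most $\lceil m/3\rceil\le m/2$. Set $F=(H^2+2H)/4$ and $s=\lfloor\lambda_n(t-F)/2\rfloor$. By (3),

$$s\le t-F\le t-y_t^2/4=y_t(m-y_t)\le H(m-H).$$

So $h\le H$, and (c) gives $e\le F$. By (11), $d(\pi,\tau)\le t$. Therefore

$$k_n(t)\ge2s\ge\lambda_nt-2F-2\ge\lambda_nt-\tfrac12(y_t+1)(y_t+3)-2,$$

which implies the claim.

*Part 2.* Let $s=\lfloor\lambda_nt/2\rfloor$. If $h=1$, then $e=0$ by (c), and (11) gives $d(\pi,\tau)\le t$. This covers the case $t<m$, in which $s\le m-1$.

It remains to treat odd $n$ with $t\le m^2/(8n)$ and $h\ge2$. Minimality of $h$ gives $s>(h-1)(m-h+1)\ge hm/4$. Also, $(n+1)s\le nt\le m^2/8$. Hence

$$(n+1)h^2\le\frac{16(n+1)s^2}{m^2}\le2s.$$

Substituting $e\le hz$ into (10), we conclude that

$$n\,d(\pi,\tau)\le(n+1)s+z\Big[(n+1)h-\frac{2s}{h}\Big]\le(n+1)s\le nt.\qquad\square$$

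## 4. The optimal guarantee

Combining the bounds gives our replacement for the footrule case of [9, Theorem 5].

**Theorem 5.** *Let $n\ge1$ and $0\le t\le m^2/4$. The following statements hold, with absolute implied constants.*

1. *The quantity $1+2t-k_n(t)$ is $\Theta(1+t^2/m^2)$ for even $n$, and $\Theta(1+t^2/m^2+t/n)$ for odd $n$.*
2. *If $n$ is even and $t<m$, then $k_n(t)=2\lfloor t\rfloor$. For every $n$, we have $k_n(t)<2\lfloor t\rfloor$ if $t\ge m$ is an integer, or if $t\ge5m$.*
3. *If $n$ is odd, then $k_n(t)=2\lfloor nt/(n+1)\rfloor$ whenever $t<m$ or $t\le m^2/(8n)$. This equality fails whenever $t\ge\max(8m,\,48m^2/n)$.*
4. *For two votes, $2t-\frac12y_t^2-2y_t-4\le k_2(t)\le2t-\frac12y_t^2+\frac12$.*

**Proof.** Put $\theta=t/m$. Theorems 1, 3, and 4 give

$$\max\Big\{(2-\lambda_n)t,\ \frac{\theta^2-1}{12}\Big\}\le2t-k_n(t)\le(2-\lambda_n)t+\frac{y_t^2}{2}+2y_t+4.$$

When $t<m$, the second term in the maximum is negative, so Theorem 3 is not needed. Part 1 follows from (3), since $2-\lambda_n$ is $0$ for even $n$ and $2/(n+1)$ for odd $n$.

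The equalities in Parts 2 and 3 follow from Theorem 1 and the second part of Theorem 4. Theorem 3 gives $k_n(t)<2t$ for $t\ge m$, and $k_n(t)<2t-2$ for $t\ge5m$. This completes Part 2.

If $t\ge\max(8m,48m^2/n)$, then $\theta^2/24\ge2t/n$ and $\theta^2/24-1/12>2$. Theorem 3 then gives $k_n(t)<2t-2t/n-2<2\lfloor nt/(n+1)\rfloor$, which completes Part 3.

Part 4 combines Theorem 2 with the first part of Theorem 4. □

By Lemma 3, the number $2\lfloor t\rfloor$ is a feasible footrule distance, so it is the lower bound claimed in [9]. Part 2 therefore refutes both the even and the odd footrule statements of that theorem for large $m$, whatever constant is chosen in the range $t\le\Theta(m^2)$.

For two votes, the bounds meet exactly at the following points.

**Corollary 1.** *For every integer $h$ with $1\le h\le2m/5$,*

$$k_2\big(h(m-h)+\lfloor h^2/4\rfloor\big)=2h(m-h).$$

**Proof.** For the lower bound, apply Lemma 3 with $s=h(m-h)$, which is divisible by $h$. For the upper bound, apply Lemma 1 with $y=h$. It shows that every possible ground truth is within $2h(m-h)+1/2$ of $\mathrm{Worst}(\alpha,\beta)$, and distances are integers. □

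## 5. Discussion

**Size of the improvement.** For even $n$, Theorem 4 shows that $k_n(t)/t\to2$ when $t\to\infty$ and $t=o(m^2)$. In this regime, the conclusion of [9] is correct to first order. When $t$ is a fixed fraction of $m^2$, the factor $2$ itself improves, for every number of votes. At $t=m^2/4$, for example, $k_2(t)/t$ tends to $16/9$ as $m$ grows. For fixed odd $n$, the factor improves at every scale: three votes always guarantee $3t/2$.

**Unknown average error.** The rules $\mathrm{Med}$ and $\mathrm{Worst}$ do not use $t$, so their guarantees hold with the actual average error in its place. The three candidate outputs of Algorithm 1 are also independent of $t$. The bound is needed only to choose among them.

**The second-order constant.** Suppose that $n$ is even, $t/m\to\infty$, and $t/m^2\to0$. Our results place the ratio of $2t-k_n(t)$ to $t^2/m^2$ between $1/12-o(1)$ and $1/2+o(1)$. For $n=2$ its limit is $1/2$. We have not determined the constant for even $n\ge4$, or whether it depends on $n$.
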